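# A minimax theorem for adaptive MDPs: the multichain case with a σ-compact parameter set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite Markov decision processes whose transition law is only known to lie in a set $D$, with no assumption on the chain structure. Actions may be irreversible, so some loss of average reward is in general unavoidable.

For σ-compact $D$, we show that the least loss which a sequence of policies can guarantee in the limit, in every model of $D$, is the supremum of the Bayes loss over the priors on $D$. A pattern learning algorithm attains it. For the finite-horizon and vanishing-discount versions of the problem we obtain a formula for arbitrary $D$.

Finitely supported priors do not suffice. For σ-compact $D$, however, finite subfamilies determine the least loss up to a factor $\nu$, which is read off from the pattern-matrix when all models share one. For every value of $\nu$, examples with a common pattern show that this factor is best possible.

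**Keywords:** adaptive Markov decision processes, multichain case, pattern-matrix, minimax theorem, Bayes loss, free group.

## 1 Introduction and notation

Iki, Horiguchi, Yasuda and Kurano [8] studied uncertain Markov decision processes (MDPs) made up of one communicating class and one absolutely transient class. Their algorithm learns the pattern of this structure. From a start in the communicating class, it yields a sequence of policies whose average rewards tend to the optimum in every such model.

In a multichain model a wrong action cannot always be undone, and such a sequence need not exist. This note asks how much must then be lost. We prove three results for finite state and action spaces.

- On a σ-compact set of models, a bounded loss allowance of Baire class one can be met by a sequence of policies if and only if its mean under every prior is at least the Bayes loss (Theorem 3.3). Closed, open, countable and semialgebraic sets of models are all σ-compact.
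- For policies tuned to a growing horizon or a vanishing discount rate, the least loss is determined for every set of models (Theorem 3.5).
- An allowance as in the first result that can be met on each finite subset can be met on the whole σ-compact set after multiplication by a combinatorial number $\nu$ (Theorem 4.2). For families with a common pattern, no smaller function of $\nu$ will do (Theorem 5.1).

Hutter [7] showed that, for a countable class, Bayes policies are asymptotically optimal whenever any policies are. Ryabko and Hutter [11] gave sufficient conditions based on recovery from mistakes. Wang and Si [17] treat general uncertainty sets under weak communication. Minimax arguments for static model uncertainty also appear in [18].

The closest work allowing irreversible actions concerns finite families with parity objectives. Chatterjee, Doyen, Raskin and Sankur [4] decide whether the worst-case value is one, and approximate that value. Bordais and Raskin [3] identify it with the infimum of the Bayes values. Corollary 3.4 is an average-reward counterpart of their identity for infinite families. For such families sequences of policies are needed (Example 5.2), and the least loss is not a limit of the values of finite subfamilies (Theorem 5.1).

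Several of our tools are borrowed. Duality between minimax and Bayes risk goes back to Wald [16]. End components are taken from [2], and learning by sampling inside them is used in [4]. The role of $F_\sigma$ sets in pointwise consistency was found by Dembo and Peres [5].

We now formulate the problem. Let $S$ be a set of $N$ states, with initial state $i_0$ and finite action sets $A(i)$. Let $Z=\{(i,a)\mid a\in A(i)\}$ be the set of *pairs*, and put $m=|Z|$. The reward $r:Z\to[0,1]$ is known. Let $\mathbb Q$ be the set of all transition laws $q=(q(j|z))$. A policy $\pi$ may be randomized and history dependent. We write $X_t$ and $Z_t$ for the state and the pair at time $t$, and set

$$\psi(i,q|\pi)=\liminf_{T\to\infty}\frac1T E_\pi\Big(\sum_{t<T}r(Z_t)\,\Big|\,X_0=i,q\Big),\qquad \psi(i,q)=\sup_\pi\psi(i,q|\pi).\tag{1.1}$$

The $T$-stage loss and the long-run loss from $i_0$ are

$$\rho_T(q|\pi)=\psi(i_0,q)-\frac1TE_\pi\sum_{t<T}r(Z_t),\qquad \rho(q|\pi)=\limsup_{T\to\infty}\rho_T(q|\pi).\tag{1.2}$$

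Thus $\rho(q|\pi)=\psi(i_0,q)-\psi(i_0,q|\pi)$. The discounted loss is an average of the $\rho_T$:

$$\rho^\tau(q|\pi)=\psi(i_0,q)-\tau E_\pi\sum_{t\ge0}(1-\tau)^tr(Z_t)=\sum_{T\ge1}\tau^2T(1-\tau)^{T-1}\rho_T(q|\pi).\tag{1.3}$$

Let $D\subset\mathbb Q$ be nonempty. A function $\lambda$ is *attainable on $D$* if some sequence $\{\pi^n\}$ satisfies

$$\limsup_{n\to\infty}\rho(q|\pi^n)\le\lambda(q)\quad\text{for all }q\in D.\tag{1.4}$$

For $\lambda=0$, this is an asymptotic sequence with nearly optimal properties in the sense of [8]. The *least loss* $L(D)$ is the infimum of the attainable constants. A *prior* is a Borel probability measure $\mu$ on $\mathbb Q$. Its *Bayes losses* are

$$\beta(\mu)=\inf_\pi\int\rho(q|\pi)\,d\mu,\qquad \beta_T(\mu)=\inf_\pi\int\rho_T(q|\pi)\,d\mu.\tag{1.5}$$

Since $|\rho|,|\rho_T|\le1$, these are Lipschitz in $\mu$ for the total variation distance, uniformly in $T$.

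We use the pattern-matrix in its one-step form, $M(q)=\{(z,j)\mid q(j|z)>0\}$. For $R\subset Z$, let $S(R)$ be the set of its states and let $q|_R$ be the rows of $q$ indexed by $R$. A nonempty $R$ is an *end component* of a pattern if all transitions from pairs in $R$ stay in $S(R)$ and make $S(R)$ strongly connected. The union of two end components sharing a state is an end component.

Let $\mathbb Q_\delta$ be the set of laws whose positive entries are all at least $\delta$. It is compact, the pattern is locally constant on it, and $\mathbb Q=\bigcup_n\mathbb Q_{1/n}$. The following facts are standard.

**Lemma 1.1** ([9, Chapters 8–10], [12]). *For each $\delta>0$ there is a constant $b$ such that the following hold for $q\in\mathbb Q_\delta$.*

*(i) Some deterministic stationary policy is optimal from all states. For every deterministic stationary $f$, the function $\psi(i,\cdot|f)$ is continuous on $\mathbb Q_\delta$, and the expected $T$-stage reward of $f$ differs from $T\psi(i,q|f)$ by at most $b$.*

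*(ii) For $z=(i,a)$, we have $d(z,q):=\psi(i,q)-\sum_jq(j|z)\psi(j,q)\ge0$.*

*(iii) If $R$ is an end component of $q$, then $\psi(\cdot,q)$ is constant on $S(R)$. The MDP restricted to $R$ has a constant optimal average reward $g_R(q)$, which does not exceed that value. There is $u:S(R)\to[0,b]$ with*
$$r(z)+\sum_jq(j|z)u(j)\le g_R(q)+u(i)\qquad(z=(i,a)\in R).$$

The constant is uniform because the gain and bias of a stationary policy are continuous while the pattern is fixed. In (iii), one takes the bias of a Blackwell optimal policy on $R$, shifted by a constant.

Section 2 associates a finite decision tree with the control problem. Section 3 gives the algorithm and the minimax theorem. Finite subfamilies are treated in Section 4, and examples in Section 5.

## 2 Preliminary lemmas

We first bound the number of steps taken outside end components.

**Lemma 2.1.** *Let $q\in\mathbb Q_\delta$, and take any policy and initial state.*

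*(i) Let $W\subset Z$, and call $z\in W$ transient if it lies in no end component contained in $W$. The expected number of uses of transient pairs, before a pair outside $W$ is used, is at most $N\delta^{-N}$.*

*(ii) For all $T$,*
$$E\sum_{t<T}\big(\psi(X_t,q)-r(Z_t)\big)\ge-b',\qquad b'=b+(b+1)N\delta^{-N}.$$

*Proof.* (i) Partition $S$ into blocks: the state sets of the maximal end components contained in $W$, and singletons. The blocks can be listed so that every transient pair has a successor in a block earlier than its own.

Indeed, suppose that a partial list cannot be continued. Then each remaining block has a transient pair whose successors all lie in remaining blocks. Consider the graph formed by these pairs and the remaining end components. A closed strongly connected class of this graph is a union of blocks. It gives an end component containing a transient pair, which is impossible.

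The other pairs of $W$ do not change the block. Each use of a transient pair leads to an earlier block with probability at least $\delta$, and $N$ successive uses cannot all do so. Hence, given any past, $N$ further uses occur with probability at most $1-\delta^N$. This proves (i).

(ii) Define $u$ on each maximal end component by Lemma 1.1(iii), and put $u=0$ elsewhere. The quantity $r(z)+\sum_jq(j|z)u(j)-u(i)-\psi(i,q)$ is at most $0$ for pairs in end components, and at most $b+1$ for other pairs. Sum along the process and apply (i) with $W=Z$. ∎

Fix a nonempty compact $K\subset\mathbb Q_\delta$ and positive integers $n_0,H$. A *record* is a finite sequence $h=(z_1,j_1,\dots,z_l,j_l)$ of pairs and states. Its length is $l$. Its end state is $j_l$, or $i_0$ if $l=0$. A pair is *saturated* if it occurs at least $n_0$ times in $h$.

Let $K(h)$ be the set of $q\in K$ such that

- every $(z_s,j_s)$ belongs to $M(q)$, and
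- for every saturated $z$, each $(z,j)\in M(q)$ appears among the first $n_0$ occurrences of $z$.

The set $K(h)$ is open and closed in $K$, and it shrinks as $h$ is extended. A saturated pair has the same set of successors in all members of $K(h)$. We call $h$ *live* if its length is less than $H$ and $K(h)\neq\emptyset$.

For live $h$, a *common component* is a set of pairs that is an end component of every member of $K(h)$. Let $R(h)$ be the largest common component containing the end state, or $\emptyset$ if there is none. An *exit* of $h$ is a pair outside $R(h)$ whose state is the end state or lies in $S(R(h))$. By maximality, an exit belongs to no common component. The *options* at $h$ are its exits and the symbol "stop".

From now on we consider only records generated from the empty one by passing from a live $h$ to $(h,z,j)$, with $z$ an exit. They form a finite tree. For live $h$, let $I(h)$ be the union of the sets $R(h')$ over those prefixes $h'$ of $h$, including $h$, that have an exit.

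A *plan* $\sigma$ gives, for each live $h$, a distribution $\sigma(\cdot|h,q)$ on the options that is a Borel function of $q|_{I(h)}$. Thus a plan is allowed to know these rows exactly.

The *run* of $\sigma$ under $q\in K$ starts at the empty record and draws options from $\sigma$. It proceeds as follows.

- An exit $z$ costs $d(z,q)$ and leads to $(h,z,j)$ with probability $q(j|z)$.
- Stopping ends the run at cost $e(h,q)=\psi(i,q)-g_{R(h)}(q)$. Here $i$ is the end state and $g_\emptyset=0$.
- The run *fails*, at no further cost, on reaching a record $h$ that is not live or has $q\notin K(h)$.

Put $\ell(h,q)=\prod_sq(j_s|z_s)$. For $q\in K(h)$, let $c(h,o,q)$ be $\ell(h,q)$ times the cost of option $o$. For other $q$, let it be $0$. This function is nonnegative and continuous on $K$. Let $x(h,o,q)$ be the product of the probabilities that $\sigma$ assigns to the exits along $h$ and then to $o$. These weights are the sequence form of the plan (cf. [13]). The expected cost of the run and its Bayes value are

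$$C(q,\sigma)=\sum_{h\text{ live}}\sum_ox(h,o,q)\,c(h,o,q),\qquad J(\mu)=\inf_\sigma\int C(q,\sigma)\,d\mu.\tag{2.1}$$

**Lemma 2.2.** *For every plan and every $q\in K$, the run fails with probability at most*

$$mN(1-\delta)^{n_0}+\frac{mn_0+(mn_0+1)N\delta^{-N}}{H}.\tag{2.2}$$

*Proof.* The true $q$ can leave $K(h)$ only if a possible successor of some pair is missed in its first $n_0$ occurrences. The first term bounds the probability of this event.

To bound the length of the run, realize it in the MDP $q$, moving to each chosen exit by uniformly random actions in $R(h)$. Cut the run at each recorded use of a pair that was not yet saturated. There are at most $mn_0$ cuts. Between cuts the set of saturated pairs is constant. So is $K(h)$, because its members have the same successors as $q$ at those pairs.

On one such piece, let $W$ consist of the saturated pairs and all common components. Let $R\subset W$ be an end component of $q$, and adjoin to it all maximal common components sharing a state with it. The resulting set is closed for every member of $K(h)$. It is also strongly connected for every member. Indeed, each $q$-transition of $R$ either comes from a saturated pair, and so is shared by all members, or joins two states of an adjoined component. Hence $R$ lies in a common component.

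The exits recorded in the piece are therefore transient for $W$. By Lemma 2.1(i), the expected length of the run is at most the numerator in (2.2). Markov's inequality gives the second term. ∎

Given $\varepsilon>0$, we always choose $n_0$ and then $H$ so that (2.2) is at most $\varepsilon$. The next lemma says that no policy does asymptotically better than the plans.

**Lemma 2.3.** *There is a constant $b_1$ such that, for every policy $\pi$ and every $T$, some plan $\sigma$ satisfies*
$$\rho_T(q|\pi)\ge C(q,\sigma)-b_1/T\qquad(q\in K).$$

*Proof.* We read a record off the trajectory. Let $h_0$ be empty. Put $h_{t+1}=(h_t,Z_t,X_{t+1})$ if $h_t$ is live and $Z_t$ is one of its exits, and put $h_{t+1}=h_t$ otherwise. Let $\zeta$ be the first time at which $h_t$ is not live or $q\notin K(h_t)$. For $t<\zeta$, the pair $Z_t$ lies in $R(h_t)$ or is an exit.

Let $U$ be uniform on $\{0,\dots,T-1\}$ and independent of the process. By the definition of $d$,

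$$\rho_T(q|\pi)=E\sum_{t<U}d(Z_t,q)+\frac1TE\sum_{t<T}\big(\psi(X_t,q)-r(Z_t)\big).$$

Before $\zeta\wedge T$ there are at most $H$ intervals on which $h_t$ is constant. On each, Lemma 1.1(iii) and optional stopping show that the expected sum of $\psi(X_t,q)-r(Z_t)-e(h_t,q)$ is at least $-(b+1)$. The extra $1$ accounts for the exit step. From time $\zeta$ on we use Lemma 2.1(ii). With $b_1=H(b+1)+b'$, this gives

$$\rho_T(q|\pi)\ge E\Big[\sum_{t<U\wedge\zeta}d(Z_t,q)+e(h_U,q)1_{\{U<\zeta\}}\Big]-\frac{b_1}T.\tag{2.3}$$

It remains to recognize this expectation as the cost of a plan. Let $h$ be live, $z$ an exit and $q\in K(h)$. The probability that $h_t=h$ and $Z_t=z$ for some $t<U$ is a finite sum over trajectories. In each term, the recorded transitions contribute $\ell(h,q)>0$, and all other transitions use pairs in $I(h)$. So this probability is $\ell(h,q)y(h,z,q)$, where $y$ is a nonnegative polynomial in $q|_{I(h)}$.

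Put $y(h,q)=y(h',z',q)$ if $h=(h',z',j)$, and $y(\emptyset,q)=1$. For $q\in K(h)$,
$$P(h_U=h)=\ell(h,q)\Big(y(h,q)-\sum_zy(h,z,q)\Big).$$
Define $\sigma(z|h,q)=y(h,z,q)/y(h,q)$ wherever these ratios exist and have sum at most one, and give the remaining probability to stopping. Elsewhere, stop. This is a plan. By induction along $h$, its run has the law of the recorded process stopped at $U\wedge\zeta$. So the expectation in (2.3) is $C(q,\sigma)$. ∎

## 3 A pattern learning algorithm and the minimax theorem

Call a plan *regular* if each $\sigma(o|h,\cdot)$ is continuous and strictly positive on the whole product of simplices indexed by $I(h)$. We need two properties.

First, regular plans suffice in the infimum defining $J(\mu)$. By Lusin's theorem, each $\sigma(\cdot|h,\cdot)$ is a $\mu$-almost everywhere limit of continuous, strictly positive distributions depending on the same rows.

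Second, the functions $C(\cdot,\sigma)$ with $\sigma$ regular form a convex set of continuous functions on $K$. To mix two regular plans, mix their weights $x$ and take ratios of consecutive weights.

The following algorithm carries out a regular plan without knowing $q$.

**Algorithm $(K,\sigma,k)$:**

1. Let $h$ be the empty record.
2. If $h$ is not live, act arbitrarily forever. Otherwise compute $R(h)$ from the patterns that remain in $K(h)$.
3. If $R(h)\ne\emptyset$, choose actions uniformly within $R(h)$ until each of its pairs has been used $k$ further times. Replace the estimate $\hat q(\cdot|z)$, for $z\in R(h)$, by the empirical law of these $k$ outcomes.
4. Draw an option from $\sigma(\cdot|h,\hat q)$. If it is an exit $z$, continue the uniform walk to the state of $z$, use $z$ and observe the next state $j$. Replace $h$ by $(h,z,j)$ and return to step 2.
5. If the option is to stop, use forever a deterministic stationary policy that is optimal for $\hat q$ restricted to $R(h)$. If $R(h)=\emptyset$, use any deterministic stationary policy.

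If a pair of $R(h)$ ever leads out of $S(R(h))$, act arbitrarily from then on. Taking the conditional law of each action given the observed history turns this procedure into a policy, the same for all $q$.

**Lemma 3.1.** *Let $\sigma$ be regular. For $k$ large enough, there is a constant $b_2$ such that the resulting policy satisfies*
$$\rho_T(q|\pi)\le C(q,\sigma)+2\varepsilon+b_2/T\qquad(q\in K,\ T\ge1).$$

*Proof.* Let $\theta$ be the first time at which step 5 begins, or $h$ is not live, or $q\notin K(h)$. Before $\theta$ there are at most $H$ rounds. In each, the walk is irreducible, and every possible step has probability at least $\delta/m$. So for fixed $k$, $E\theta$ is bounded on $K$.

If step 5 begins at $\theta$, let $G$ be the true average reward from $X_\theta$ of the stationary policy chosen. Otherwise let $G=0$. By Lemma 1.1(i), the expected $T$-stage reward is at least $T\,EG-E\theta-b$. Optional stopping gives $\psi(i_0,q)=E[\sum_{t<\theta}d(Z_t,q)+\psi(X_\theta,q)]$. Hence

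$$\rho_T(q|\pi)\le E\Big[\sum_{t<\theta}d(Z_t,q)+\psi(X_\theta,q)-G\Big]+\frac{E\theta+b}T.\tag{3.1}$$

Only exits contribute to the sum, so the bracket is bounded by $H+1$ in absolute value.

Let $k\to\infty$. Uniformly in $q\in K$, the estimates made up to $\theta$ converge in probability to the true rows, and they have the true supports with probability tending to one. The plan is uniformly continuous. So the law of the options and recorded transitions converges in total variation to that of the run, uniformly on $K$.

By uniform continuity of the stationary gains on $\mathbb Q_{\delta/2}$, the shortfall $(g_{R(h)}(q)-G)^+$ at step 5 tends to zero in probability, again uniformly. On a failed run, the bracket exceeds the cost by at most $1$. By Lemma 2.2, the expectation in (3.1) is therefore at most $C(q,\sigma)+\varepsilon+o(1)$, uniformly on $K$. ∎

**Lemma 3.2.** *For every prior $\mu$ on $K$,*

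$$J(\mu)\le\beta(\mu)\le J(\mu)+2\varepsilon.\tag{3.2}$$

*Moreover, $\beta_T(\mu)\to\beta(\mu)$ for every prior on $\mathbb Q$.*

*Proof.* Lemma 2.3, Fatou's lemma and Lemma 3.1 give, in turn,
$$J(\mu)\le\liminf_T\beta_T(\mu),\qquad\limsup_T\beta_T(\mu)\le\beta(\mu),\qquad\beta(\mu)\le J(\mu)+2\varepsilon.$$
This proves (3.2). Since $\varepsilon$ is arbitrary, it also proves the convergence for priors on $\mathbb Q_\delta$. Any prior is the total variation limit of its conditionings on the sets $\mathbb Q_{1/n}$, so the general case follows. ∎

We can now prove the minimax theorem.

**Theorem 3.3.** *Let $D$ be σ-compact. Let $\lambda:D\to\mathbb R$ be bounded and of Baire class one, that is, a pointwise limit of continuous functions. The following are equivalent.*

*(i) $\lambda$ is attainable on $D$.*

*(ii) There are policies $\pi^T$ with $\limsup_{T\to\infty}\rho_T(q|\pi^T)\le\lambda(q)$ for all $q\in D$.*

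*(iii) There are policies $\pi^\tau$ with $\limsup_{\tau\to0}\rho^\tau(q|\pi^\tau)\le\lambda(q)$ for all $q\in D$.*

*(iv) $\beta(\mu)\le\int\lambda\,d\mu$ for every prior $\mu$ on $D$.*

*When these hold, all the policies can be taken from the algorithm above.*

*Proof.* Fatou's lemma shows that (i) implies (iv). Together with Lemma 3.2, it shows that (ii) implies (iv). By (1.3), $\int\rho^\tau(q|\pi^\tau)\,d\mu$ is at least a weighted average of the $\beta_T(\mu)$, and this average tends to $\beta(\mu)$ as $\tau\to0$. So (iii) also implies (iv).

Assume (iv). Write $D$ as an increasing union of compact sets $K_n\subset\mathbb Q_{1/n}$, discarding empty ones. Take uniformly bounded continuous functions $\varphi_l\to\lambda$ and put $\lambda_n=\sup_{l\ge n}\varphi_l$. The $\lambda_n$ are lower semicontinuous and decrease to $\lambda$.

Build the tree for $K=K_n$ and $\varepsilon=1/n$. The priors on $K_n$ form a weakly compact convex set. For regular $\sigma$, the map $\mu\mapsto\int(C(\cdot,\sigma)-\lambda_n)\,d\mu$ is affine and upper semicontinuous, and these maps form a convex family. Fan's minimax theorem [6], (3.2) and (iv) give

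$$\inf_{\sigma\text{ regular}}\ \max_{q\in K_n}\big(C(q,\sigma)-\lambda_n(q)\big)=\max_\mu\Big(J(\mu)-\int\lambda_n\,d\mu\Big)\le0.$$

Choose a regular plan with $C(\cdot,\sigma)\le\lambda_n+1/n$ on $K_n$. Lemma 3.1 gives a policy $\pi^n$ and a constant $B_n$ with

$$\rho_T(q|\pi^n)\le\lambda_n(q)+\frac3n+\frac{B_n}T\qquad(q\in K_n,\ T\ge1).\tag{3.3}$$

Letting $T\to\infty$ and then $n\to\infty$ proves (i). For (ii), use $\pi^{n(T)}$, where $n(T)\to\infty$ so slowly that $B_{n(T)}/T\to0$. By (1.3), inequality (3.3) holds for $\rho^\tau$ with $B_n\tau$ as its last term, so (iii) follows in the same way. ∎

**Corollary 3.4.** *If $D$ is σ-compact, then*

$$L(D)=\sup_\mu\beta(\mu),\tag{3.4}$$

*and the constant $L(D)$ is attainable. Also,*
$$\max_{\{\pi^n\}}\ \inf_{q\in D}\ \liminf_{n\to\infty}\psi(i_0,q|\pi^n)=\inf_\mu\ \sup_\pi\int\psi(i_0,q|\pi)\,d\mu.$$
*In both formulas, $\mu$ ranges over the priors on $D$.*

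*Proof.* Apply Theorem 3.3 to a constant $v$, and then to $\lambda=\psi(i_0,\cdot)-v$. The latter is of Baire class one, because $\psi$ is the pointwise limit of the normalized optimal discounted values, which are continuous in $q$. ∎

For policies that depend on the horizon or the discount rate, the assumption on $D$ can be removed.

**Theorem 3.5.** *For every nonempty $D\subset\mathbb Q$,*
$$\inf_{\{\pi^T\}}\sup_{q\in D}\limsup_{T\to\infty}\rho_T(q|\pi^T)=\inf_{\{\pi^\tau\}}\sup_{q\in D}\limsup_{\tau\to0}\rho^\tau(q|\pi^\tau)=\inf_{D'}\ \sup_{\mu(D')=1}\beta(\mu),$$
*where $D'$ ranges over the σ-compact sets with $D\subset D'\subset\mathbb Q$.*

*Proof.* Theorem 3.3, applied on $D'$, shows that each of the first two quantities is at most the third.

Conversely, suppose that $\limsup_T\rho_T(q|\pi^T)<v$ for all $q\in D$. Each $\rho_T(\cdot|\pi^T)$ is continuous on $\mathbb Q_{1/n}$. So
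$$D'=\bigcup_n\{q\in\mathbb Q_{1/n}\mid\rho_T(q|\pi^T)\le v\text{ for all }T\ge n\}$$
is σ-compact and contains $D$. On $D'$, statement (ii) of Theorem 3.3 holds with $\lambda=v$. Hence $\beta(\mu)\le v$ for every prior on $D'$. For the discounted loss, use the condition $\rho^\tau(q|\pi^\tau)\le v$ for all $\tau\le1/n$. ∎

## 4 Finite subfamilies

In this section we compare $L(D)$ with
$$L_{\rm fin}(D)=\sup\{L(B)\mid B\subset D\text{ finite and nonempty}\}.$$
By (3.4), this is the supremum of $\beta$ over the finitely supported priors on $D$.

Suppose first that all members of $D$ have the same pattern. Call a maximal end component *open* if one of its states has a pair outside it. To each possible path from $i_0$, assign the word that lists the open components it meets, in order of first visit. Let $\nu=\nu(D)$ be the number of these words that are not proper prefixes of others. For example, $\nu=1$ if there is at most one open component. If the members of $D$ do not share a pattern, put $\nu=m!$.

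Let $K\subset D\cap\mathbb Q_\delta$ be compact. In both cases there is a tree of words with $\nu$ leaves, whose letters are sets of pairs, with the following property. Each live record $h$ has a word $w(h)$, the union of its letters is $I(h)$, and extending $h$ extends or preserves $w(h)$.

In the first case, use the words just defined. In the second, use all words of distinct single pairs, and list each increment of $I(h)$ in a fixed order. Write $I_w$ for the union of the letters of $w$, and $\nu_w$ for the number of leaves that have $w$ as a prefix.

**Lemma 4.1.** *Let $\mu$ be a prior on $K$, and let $\lambda$ be bounded and Borel. There is a finitely supported prior $\tilde\mu$ on $K$ such that*
$$J(\mu)\le\nu J(\tilde\mu),\qquad\int\lambda\,d\tilde\mu=\int\lambda\,d\mu.$$
*Its number of atoms has a bound computable from $N$, $m$ and $H$.*

*Proof.* For a finite measure $\mu$ and a live $h$, define $J(h,\mu)$ as in (2.1), but sum only over $h$ and its extensions, and start the products $x$ at $h$. The functions $c$ are unchanged. Put $J(h,\mu)=0$ if $h$ is not live. As an infimum of integrals of nonnegative functions, $J(h,\cdot)$ is monotone, positively homogeneous and superadditive.

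The sets $I(h)$ increase along the tree. So backward induction gives $J(h,\mu)=\int V_h\,d\mu$, where

$$V_h=\min_oE_\mu\Big[c(h,o,\cdot)+\sum_jV_{(h,o,j)}\ \Big|\ q|_{I(h)}\Big].\tag{4.1}$$

Here $V_h=0$ for records that are not live, and the sum is absent when $o$ is "stop". We use two consequences of (4.1).

First, if $q|_{I(h)}$ is $\mu$-almost surely constant, then

$$J(h,\mu)=\min_o\Big\{\int c(h,o,\cdot)\,d\mu+\sum_jJ((h,o,j),\mu)\Big\}.\tag{4.2}$$

Second, let $I\subset I(h)$, and let $\mu=\int\mu^y\,\kappa(dy)$ be the disintegration over $y=q|_I$. The σ-fields in (4.1), at $h$ and its extensions, are countably generated and make $y$ measurable. So the same versions of the conditional expectations serve for $\kappa$-almost every $\mu^y$. Consequently

$$J(h,\mu)=\int J(h,\mu^y)\,\kappa(dy).\tag{4.3}$$

We also use Richter's form of Carathéodory's theorem [10]. The mean of a bounded measurable map into $\mathbb R^p$ is a convex combination of at most $p+1$ of its values, and these may be taken outside any given null set.

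Let $\Phi$ consist of $1$, $\lambda$ and all the functions $c(h,o,\cdot)$. We prove the following claim by induction from the leaves of the tree of words.

*Claim. Let $\mu$ be a prior carried by one fibre of $q\mapsto q|_{I_w}$ in $K$. There is a finitely supported measure $\mu'$ on that fibre such that*

*(a) $\int\varphi\,d\mu'=\nu_w\int\varphi\,d\mu$ for all $\varphi\in\Phi$, and*

*(b) $J(h,\mu')\ge J(h,\mu)$ whenever $w$ is a prefix of $w(h)$.*

If $w$ is a leaf, Richter's theorem gives (a). Then (4.2) and backward induction on $h$ give equality in (b).

Otherwise, let $w'$ be a child of $w$, and disintegrate $\mu$ over $y=q|_{I_{w'}}$. Consider the vector function of $y$ whose coordinates are the numbers $\int\varphi\,d\mu^y$ for $\varphi\in\Phi$, and the numbers $J(h,\mu^y)$ for those $h$ whose word has prefix $w'$. Write its mean as a convex combination of its values at points $y_l$, with weights $p_l$. Apply the claim for $w'$ to each $\mu^{y_l}$, and put
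$$\mu_{w'}=\sum_lp_l\,(\mu^{y_l})'.$$
Then $\int\varphi\,d\mu_{w'}=\nu_{w'}\int\varphi\,d\mu$. For the records just mentioned, superadditivity and (4.3) give
$$J(h,\mu_{w'})\ge\sum_lp_lJ(h,\mu^{y_l})=J(h,\mu).$$

Let $\mu'$ be the sum of the $\mu_{w'}$ over all children of $w$. Then (a) holds. By monotonicity, (b) holds when $w(h)$ properly extends $w$. For $w(h)=w$, it follows from (4.2) by backward induction on $h$, because (a) gives $\int c(h,o,\cdot)\,d\mu'\ge\int c(h,o,\cdot)\,d\mu$. This proves the claim.

Apply the claim to the empty word and take $\tilde\mu=\mu'/\nu$. The dimension of each vector used, and the size of the tree of words, are bounded in terms of $N,m,H$. This bounds the number of atoms. ∎

**Theorem 4.2.** *Let $D$ be σ-compact, and let $\lambda$ be bounded and of Baire class one on $D$. If $\lambda$ is attainable on every finite subset of $D$, then $\nu\lambda$ is attainable on $D$. In particular,*

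$$L_{\rm fin}(D)\le L(D)\le\nu\,L_{\rm fin}(D).\tag{4.4}$$

*Proof.* Let $\mu$ be a prior on a compact $K\subset D\cap\mathbb Q_\delta$, and take $\tilde\mu$ from Lemma 4.1. Since $\lambda$ is attainable on the support of $\tilde\mu$, we have $\beta(\tilde\mu)\le\int\lambda\,d\tilde\mu$. By (3.2),
$$\beta(\mu)-2\varepsilon\le J(\mu)\le\nu J(\tilde\mu)\le\nu\beta(\tilde\mu)\le\nu\int\lambda\,d\mu.$$
The number $\nu$ does not depend on $\varepsilon$, $\delta$ or $K$. Let $\varepsilon\to0$, and approximate an arbitrary prior on $D$ in total variation by priors of this kind. Then $\nu\lambda$ satisfies Theorem 3.3(iv). For (4.4), take $\lambda=L_{\rm fin}(D)$. ∎

Thus finite subfamilies determine the least loss exactly when $\nu=1$. For any σ-compact $D$, they determine whether it is zero. The bound on the number of atoms also has an effective consequence.

**Corollary 4.3.** *Let $r$ and $\delta>0$ be rational, and let $D\subset\mathbb Q_\delta$ be compact and defined by polynomial inequalities with rational coefficients. Given a rational $\varepsilon>0$, one can compute an algebraic number $v$ with $v\le L(D)\le\nu v+2\varepsilon$. If $\nu=1$, then $L(D)$ is computable to any precision.*

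*Proof.* Choose $n_0,H$ by (2.2) and build the tree for $K=D$. Let $v$ be the supremum of $J$ over the priors on $D$ whose number of atoms obeys the bound in Lemma 4.1. That lemma, (3.2) and (3.4) give the two inequalities.

The gain of a stationary policy with matrix $P$ is the unique $g$ for which $g=Pg$ and $g+u=r+Pu$ have a solution $u$. So the costs $c$ are effectively semialgebraic. By (4.1), so is $J$, as a function of the atoms and their weights. Tarski's decision method [14] then computes $v$. ∎

## 5 Examples

Each example has two absorbing states, *win* and *lose*. The reward is $1$ at *win* and $0$ elsewhere.

The first shows that the factor in (4.4) is needed. It rests on the fact that a finite tree can be oriented away from a root, whereas the trees of a free measure-preserving action of a nonabelian free group admit no comparable measurable orientation. This idea is familiar from the Hausdorff paradox and from ergodic theory (cf. [1, 15]).

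**Theorem 5.1.** *Let $\nu,k\ge2$ be integers and let $0<\alpha<1/2$. There is a compact semialgebraic family $D$ with a common pattern and $\nu(D)=\nu$ such that*
$$L(D)=\frac{1-2\alpha}k,\qquad L_{\rm fin}(D)\le\frac{1-2\alpha}{\nu(k-1)}.$$
*Letting $k\to\infty$, we see that the factor $\nu$ in (4.4) cannot be lowered for any $\nu$.*

*Proof.* The group $SO(3)$ contains a free group of rank two [15], and hence one of every finite rank. Choose rotations $\gamma_{s,a}$, for $1\le s\le\nu$ and $a\in\{1,\dots,k\}^\nu$, that freely generate a free group.

The models are indexed by $(u,a)$, with $u\in SO(3)$. Put $x_s=\gamma_{s,a}u$, and let $x_{s,1},\dots,x_{s,9}$ be the entries of this matrix. The transitions are given in Table 5.1.

**Table 5.1: The model $(u,a)$**

| state | action | next state |
|---|---|---|
| $i_0$ | only one | each station $s=1,\dots,\nu$ with probability $1/\nu$ |
| $s$ | probe | $(s,l)$ with probability $(2+x_{s,l})/30$ for $l\le9$, otherwise $(s,10)$ |
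| $(s,l)$ | only one | $s$ |
| $s$ | final action $a_s$ | *win* with probability $\alpha$, otherwise *lose* |
| $s$ | any other final action in $\{1,\dots,k\}$ | *win* with probability $1-\alpha$, otherwise *lose* |

All models have the same pattern. There is one open component for each station, and a path meets only one of them, so $\nu(D)=\nu$. Also $\psi(i_0,q)=1-\alpha$ throughout $D$.

*The whole family.* Let $u$ have Haar distribution, and let $a$ be uniform and independent of $u$. Then $x_s$ is independent of $a$ for each $s$. At station $s$, the law of the history before a final action depends on the model only through $x_s$. So any final action taken equals $a_s$ with probability $1/k$. Never taking one loses $1-\alpha$. Hence the Bayes loss is at least $(1-2\alpha)/k$. A uniformly random final action has exactly this loss in every model, so $L(D)=(1-2\alpha)/k$.

*Finite subfamilies.* Form a bipartite graph by joining each model $(u,a)$ to its $\nu$ *signals* $(s,x_s)$. We claim that this graph is a forest.

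Suppose that a cycle passes through the models $(u_0,a^0),\dots,(u_p,a^p)=(u_0,a^0)$, with signals at stations $s_1,\dots,s_p$ between them. Distinct models sharing a signal have different labels $a$. Distinct signals of one model have different stations. So $a^{l-1}\ne a^l$ and $s_l\ne s_{l+1}$. Moreover,
$$u_l=\gamma_{s_l,a^l}^{-1}\,\gamma_{s_l,a^{l-1}}\,u_{l-1}.$$
Going round the cycle expresses the identity as a nonempty reduced word in the generators, which is impossible.

Now let $B\subset D$ be finite. In the forest formed by $B$ and its signals, choose a model as the root of each tree. Every signal then has a parent model. Define $\pi^n$ as follows. At station $s$, probe $n$ times and select the signal of $B$ at that station whose probe law is nearest to the empirical law. If its parent is $(u',a')$, choose uniformly among the $k-1$ final actions other than $a'_s$.

The signal is identified with probability tending to one. The true model is the parent of all its signals except at most one. At those stations its bad action is avoided. At the exceptional station, which is reached with probability $1/\nu$, the bad action has probability at most $1/(k-1)$. This gives the stated bound on $L(B)$. ∎

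With $k=2$ and $\alpha$ small, every finite subfamily has least loss below $1/\nu$, while the whole family has least loss nearly $1/2$.

The next example shows that (3.4) needs sequences of policies, as introduced in [8], even for compact $D$.

**Example 5.2.** At $i_0$, the action *wait* leads to *win* with probability $p$ and otherwise stays. The family consists of a model $q^*$, in which $p=0$ and a second action *go* leads to *win*, and of models $q^p$ for $0\le p\le1$, in which *go* leads to *lose*.

Waiting $n$ times and then going shows that $L(D)=0$. Now fix one policy $\pi$, and let $\eta$ be the probability that it eventually goes when $p=0$. Then $\rho(q^*|\pi)=1-\eta$, while $\liminf_{p\downarrow0}\rho(q^p|\pi)\ge\eta$. So $\sup_{q\in D}\rho(q|\pi)\ge1/2$ for every $\pi$.

Finally, σ-compactness cannot be replaced by Borel measurability in (3.4). The argument is of the kind used in [5].

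**Example 5.3.** At $i_0$, a probe leads with probability $x\in[1/3,2/3]$ to an auxiliary state, which returns to $i_0$. Otherwise the probe stays at $i_0$. There are also actions *left* and *right*. For rational $x$, *left* leads to *win* and *right* to *lose*. For irrational $x$, they are interchanged.

On a compact subset of this family, the rational and irrational parameters form disjoint compact sets, and probing separates them. By inner regularity, $\beta(\mu)=0$ for every prior on $D$.

Suppose that $\{\pi^n\}$ attains a constant below $1/2$. Let $\eta_n(x)$ be the probability that $\pi^n$ eventually plays *left*. It is an increasing limit of polynomials, so it is lower semicontinuous. For large $n$ it exceeds $1/2$ if $x$ is rational, and is below $1/2$ if $x$ is irrational. The irrationals of the interval would therefore be the $F_\sigma$ set $\bigcup_l\bigcap_{n\ge l}\{\eta_n\le1/2\}$, contrary to Baire's theorem. Hence $L(D)\ge1/2$.

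For sets that are not σ-compact, Theorem 3.5 settles the finite-horizon and discounted problems. For $L(D)$ itself, its right-hand side is proved only to be an upper bound. We also do not claim that the factor $m!$, used when the patterns differ, is sharp.
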